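# On the number of solutions admitted by the directional criterion for the Aubin property

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variational systems with nondegenerate $C^2$-cone reducible constraints, the Aubin property under an ample parameterization forces local uniqueness. The directional criterion of Gfrerer and Outrata, designed for non-ample parameterizations, does not. For such constraints, and for the version of the criterion that does not assume metric subregularity, we determine how many solutions can occur. Let $l$ be the number of parameters and $d$ the dimension of the critical cone modulo its lineality space. If $d\le l$, the solution is locally unique. If $d=l+1$, there are at most three solutions for $l=1$ and at most two for $l\ge3$. For $l=2$ there can be arbitrarily many, and no continuous selection need exist. If $d\ge l+2$, there is no bound in terms of $l$ and $d$. For $d\ge l\ge3$, the bound is $2^{d-l}$ if the pointed part of the critical cone is an orthant and $d-l+1$ if it is a Lorentz cone. All these bounds are attained.

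**Keywords:** solution map, Aubin property, non-ample parameterization, directional limiting coderivative, normal map.

## 1 Introduction

Let $S$ assign to each parameter $p\in\mathbb R^l$, $l\geq 1$, the set of solutions $x\in\mathbb R^n$ of the *generalized equation* (GE)

$$0\in M(p,x):=H(p,x)+\hat N_\Gamma(x),\qquad \Gamma=g^{-1}(D).\tag{1}$$

Here $H$ is $C^1$, $g:\mathbb R^n\to\mathbb R^s$ is $C^2$ and $D$ is closed. We fix a *reference pair* $(\bar p,\bar x)\in\operatorname{gph}S$.

The parameterization is *ample* if $\nabla_pH(\bar p,\bar x)$ is surjective. In this case the Aubin property of $S$ implies local single-valuedness for polyhedral sets, by Dontchev and Rockafellar [DR96], and for $C^2$-cone reducible sets, by Ma and Sun [MS25]. The latter paper also shows that reducibility cannot be dropped. Ouyang and Milzarek [OM26] characterize when the implication holds for definable prox-regular subdifferentials.

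For non-ample parameterizations, Gfrerer and Outrata gave a criterion for the Aubin property based on directional limiting coderivatives [GO, GO16, GO17]; see also [BGO20]. They illustrate it in [GO] with

$$H(p,x)=(x_1-p,\,-x_2),\qquad \Gamma=\{x\mid 2|x_2|\le -x_1\},$$

a system which has three solutions for every $p<0$. Our aim is to find out *how many solutions the criterion admits, and whether they form Lipschitzian branches*. This matters in post-optimal analysis and in MPECs, where each branch has to be examined separately. To our knowledge the question has not been studied.

Let $m$ be the maximal number of solutions near the reference pair and $d$ the dimension of the critical cone modulo its lineality space. Under the reducibility and nondegeneracy assumptions (A1), (A2) and the criterion (C1), (C2), all stated in Section 2, the largest possible value of $m$ is as follows.

| | $d\le l$ | $d=l+1$ | $d\ge l+2$ |
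|---|---|---|---|
| $l=1$ | 1 | 3 | unbounded |
| $l=2$ | 1 | unbounded | unbounded |
| $l\ge3$ | 1 | 2 | unbounded |

Thus the above example, where $l=1$ and $d=2$, is extremal. For $l\neq2$ the map $S$ is locally a union of $m$ Lipschitz functions, whereas for $l=2$ it may have no continuous selection. We also obtain sharp bounds for polyhedral critical cones and, when $l\ge3$, for Lorentz cones.

The paper is organized as follows. Section 2 contains the assumptions and the quoted results. In Section 3 the problem is reduced to a covering map on a linear section of the graph of a normal-cone mapping. The components of such sections are counted in Section 4. Section 5 contains the main results and Section 6 the examples proving their sharpness.

We write $P_K$, $K^\circ$ and $\operatorname{lin}K$ for the projection onto, the polar of and the lineality space of a convex cone $K$. Further, $\mathbb S$ is the unit sphere and $\#$ denotes cardinality.

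## 2 Problem formulation and preliminaries

The graphical derivative $DM$, the regular coderivative $\hat D^*M$ and the limiting coderivative $D^*M$ are as in [RW98]. The *directional limiting normal cone* $N_\Omega(\bar w;e)$ consists of all limits of vectors in $\hat N_\Omega(\bar w+t_je_j)$ with $t_j\searrow0$ and $e_j\to e$. The *directional limiting coderivative* $D^*M(\bar w;e)$ is the coderivative generated by $N_{\operatorname{gph}M}(\bar w;e)$.

A closed convex set is *$C^2$-cone reducible* if, near each of its points, it is the preimage of a pointed closed convex cone under a $C^2$ submersion sending this point to $0$. Polyhedra, Lorentz cones, Löwner cones and their products have this property [BS00]. We assume throughout:

**(A1)** Near $g(\bar x)$ one has $D=h^{-1}(\Theta)$, where $\Theta\subset\mathbb R^r$ is a $C^2$-cone reducible closed convex cone, $h$ is $C^2$, $h(g(\bar x))=0$ and $\nabla h(g(\bar x))$ is surjective.

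**(A2)** $\operatorname{rge}\nabla g(\bar x)+\ker\nabla h(g(\bar x))=\mathbb R^s$.

The criterion in question reads as follows.

**Theorem 1** ([GO16, Corollary 4.5]). *$S$ has the Aubin property around $(\bar p,\bar x)$ provided that*

**(C1)** *for each $q\in\mathbb R^l$ there is $u$ with $0\in DM(\bar p,\bar x,0)(q,u)$;*

**(C2)** *for each nonzero $(q,u)$ with $0\in DM(\bar p,\bar x,0)(q,u)$,*
$$(q^*,0)\in D^*M((\bar p,\bar x,0);(q,u,0))(v^*)\ \Rightarrow\ v^*=0 .$$

These are conditions (i) and (iv) of [GO, Theorems 1 and 5].

**Remark 1.** In the other version of the criterion, (C2) is replaced by metric subregularity of $M$ and the weaker conclusion $q^*=0$. That version gives no bound on the number of solutions, since it is satisfied by $H\equiv0$, $\Gamma=\mathbb R^n$.

**Definition 1.** The *multiplicity* $m\in\mathbb N\cup\{\infty\}$ is the least number for which there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$ with $\#(S(p)\cap U)\le m$ for all $p\in V$. Further, we put

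$$K:=T_\Gamma(\bar x)\cap[H(\bar p,\bar x)]^\perp,\qquad K_0:=K\cap(\operatorname{lin}K)^\perp,\qquad d:=\dim K_0 .$$

For NLP constraints satisfying LICQ, $d$ is the number of active inequalities with zero multiplier, and $K_0$ is linearly isomorphic to $\mathbb R^d_+$.

We will use the following results on canonically perturbed problems.

**Theorem 2.** (i) ([MS25, Theorem 4.2]; [DR96] for polyhedra.) *Let $C$ be a $C^2$-cone reducible closed convex set and let $\psi$ be $C^1$. If $(\psi+N_C)^{-1}$ has the Aubin property around a point of its graph, then it has a single-valued Lipschitzian localization there.*

(ii) ([R92].) *Let $K$ be a polyhedral convex cone and $B$ a matrix. If the determinants of all linear pieces of $BP_K+I-P_K$ have the same nonzero sign, then this map is a homeomorphism.*

## 3 Reduction to a covering map

In this section (C1) and (C2) are assumed to hold.

### 3.1 Linearization

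By (A1) and (A2), $\nabla(h\circ g)(\bar x)$ is surjective. So $h\circ g$ can be completed to a local $C^2$ diffeomorphism $\Psi$ with $\Psi(\bar x)=0$, which maps $\Gamma$ locally onto $C:=\Theta\times\mathbb R^{n-r}$. The $C^1$ diffeomorphism

$$(p,x,y)\mapsto(p-\bar p,\ \Psi(x),\ \nabla\Psi(x)^{-T}y)$$

turns $\operatorname{gph}M$ into the graph of a mapping of the same form with constraint set $C$. Its Jacobian at $(\bar p,\bar x,0)$ is block diagonal. Hence it preserves (C1), (C2), $m$, the rank of $\nabla_pH$ and, up to a linear isomorphism, $K$. We may therefore assume that $\Gamma=C$ and $(\bar p,\bar x)=(0,0)$.

Put $\bar z:=-H(0,0)\in C^\circ$, $A:=\nabla_pH(0,0)$ and $B:=\nabla_xH(0,0)$. Following Robinson [R92], we introduce the normal maps

$$G(p,z):=H(p,P_C(\bar z+z))+\bar z+z-P_C(\bar z+z),\qquad f(z):=BP_Kz+z-P_Kz .$$

The map $(p,z)\mapsto(p,P_C(\bar z+z),G(p,z))$ is a locally bi-Lipschitz parameterization of $\operatorname{gph}M$. In particular, the zeros of $G(p,\cdot)$ correspond bijectively to the points of $S(p)$.

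At a point of a closed convex set, the directional derivative of the projection is the projection onto the tangent cone [Z71]. We apply this to $C^\circ$ at $\bar z$. Since $T_{C^\circ}(\bar z)=K^\circ$ and $P_C=I-P_{C^\circ}$, we obtain

$$P_C(\bar z+z)=P_Kz+o(\|z\|),\qquad G(p,z)=Ap+f(z)+o(\|(p,z)\|).\tag{2}$$

Thus $0\in DM(0,0,0)(q,u)$ if and only if $u=P_Kz$ for some $z$ with $Aq+f(z)=0$.

**Lemma 1.** *There are $\varepsilon,\kappa>0$ such that, for each $(p,z)$ in*

$$\Omega_\varepsilon:=\{(p,z)\mid 0<\|(p,z)\|<\varepsilon,\ \|G(p,z)\|<\varepsilon\|(p,z)\|\},$$

*the map $G(p,\cdot)$ is a local homeomorphism at $z$ with a $\kappa$-Lipschitz local inverse.*

*Proof.* Write $M_p:=M(p,\cdot)$, $x:=P_C(\bar z+z)$ and $y:=G(p,z)$. We claim that, for suitable $\varepsilon,\kappa_0>0$,

$$(p,z)\in\Omega_\varepsilon,\quad w\in\hat D^*M_p(x,y)(v)\ \Longrightarrow\ \|v\|\le\kappa_0\|w\|.\tag{3}$$

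Otherwise there are $(p_j,z_j)\in\Omega_{1/j}$ and corresponding vectors with $\|v_j\|=1$ and $w_j\to0$. Put $t_j:=\|(p_j,z_j)\|$. Along a subsequence, $v_j\to v$ and $(p_j,z_j)/t_j\to(q,z)\neq0$. By (2) we have $Aq+f(z)=0$ and $(p_j,x_j,y_j)/t_j\to(q,u,0)$ with $u=P_Kz$. Moreover $(q,u)\ne0$, since $q=0$ and $u=0$ would give $z=f(z)=0$. The sum rule yields

$$(\nabla_pH(p_j,x_j)^Tv_j,\,w_j)\in\hat D^*M(p_j,x_j,y_j)(v_j).$$

In the limit, $(A^Tv,0)\in D^*M((0,0,0);(q,u,0))(v)$, contrary to (C2).

Since $\Omega_\varepsilon$ is open, (3) holds for limiting coderivatives as well. By the Mordukhovich criterion [RW98, Theorems 9.40 and 9.43], $M_p^{-1}$ has the Aubin property around $(y,x)$ with modulus at most $\kappa_0$. By Theorem 2(i) it has a single-valued localization $\varsigma$, whose Lipschitz modulus at $y$ is then at most $\kappa_0$. A local inverse of $G(p,\cdot)$ is given by $y'\mapsto\varsigma(y')+y'-H(p,\varsigma(y'))-\bar z$. Its Lipschitz modulus is bounded independently of $(p,z)$. ∎

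**Proposition 1.**

(i) *$f^{-1}(0)=\{0\}$, and $f$ is a local homeomorphism at $z$ whenever $Aq+f(z)=0$ and $(q,z)\ne0$.*

(ii) *For each sufficiently small ball $U$ around $0$ there is a ball $V$ around $0$ such that $S(0)\cap U=\{0\}$ and the graph of $S(\cdot)\cap U$ is a covering of $V\setminus\{0\}$. Its fiber over $p$ has $\#f^{-1}(-Ap)$ points, and this number is finite and positive.*

(iii) *If $l\ne2$ or $m=1$, then $S(\cdot)\cap U$ is a union of $m$ Lipschitz functions on $V$.*

*Proof.* Put $G_t(q,z):=G(tq,tz)/t$ for $t>0$ and $G_0(q,z):=Aq+f(z)$. By (2), this family is continuous in $(t,q,z)$. For small $t$ it is Lipschitz on bounded sets with a common constant $\lambda\ge1/\kappa$.

Let $(q_0,z_0)\neq0$ be a zero of $G_0$. There is $\rho>0$ such that $(tq,tz)\in\Omega_\varepsilon$ whenever $\|q-q_0\|<\rho$, $\|z-z_0\|<\rho$ and $0<t<\rho$. For such $t$ and $q$ put $\psi:=G_t(q,\cdot)$.

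We use the lifting argument of John [J68]. By Lemma 1, each segment of length less than $\rho/\kappa$ issuing from $\psi(z_0)$ lifts uniquely to a path of length less than $\rho$ issuing from $z_0$. These lifts define a $\kappa$-Lipschitz right inverse $\varsigma$ of $\psi$ on the open ball of radius $\rho/\kappa$ around $\psi(z_0)$. In the open ball of radius $\rho/(\kappa\lambda)$ around $z_0$, the fixed points of $\varsigma\circ\psi$ form a nonempty, open and relatively closed set. Hence, on this ball,

$$\|z-z'\|\le\kappa\|G_t(q,z)-G_t(q,z')\|.\tag{4}$$

By continuity, (4) holds also for $t=0$. So $f$ is injective near $z_0$, and it is a local homeomorphism there by invariance of domain. As $f$ is positively homogeneous, this excludes $f(z_0)=0$ with $z_0\ne0$. Statement (i) is proved.

By (i) and (2), there is $\beta$ such that $\|z\|\le\beta\|p\|$ for all zeros $(p,z)$ of $G_0$ and all sufficiently small zeros of $G$. Consider the compact set

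$$\mathcal Z:=\{(t,q,z)\in[0,t_0]\times\mathbb S\times\mathbb R^n\mid G_t(q,z)=0,\ \|z\|\le\beta+1\}.$$

For small $t_0$, the last constraint is nowhere active and, by compactness, (4) holds near every point of $\mathcal Z$. Thus each of these zeros has local degree $\pm1$. It persists, remains locally unique and moves continuously as $(t,q)$ varies. So $\mathcal Z$ is a finite covering of $[0,t_0]\times\mathbb S$. The cardinality of its fibers does not depend on $t$, and it is positive by (C1). Setting $p=tq$ gives (ii).

By Lemma 1, the local branches $p\mapsto z(p)$ are locally Lipschitz with constant $\kappa\lambda$, and they tend to $0$ as $p\to0$. If $l\ge3$, then $V\setminus\{0\}$ is simply connected, so it carries $m$ global branches. The same is true if $m=1$. For $l=1$ we pair the branches over $p>0$ with those over $p<0$, allowing repetitions. Extended by $z(0)=0$, the branches are Lipschitz on $V$. ∎

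### 3.2 Elimination of the linear part

Put $W:=\operatorname{lin}K+K^\perp$ and $E:=W^\perp$. Then $\dim E=d$, and $K_0$ is a pointed cone with nonempty interior in $E$. The map $f$ is linear on $W$, and $f(z+w)=f(z)+f(w)$ for $w\in W$. By Proposition 1(i), it is injective on $W$.

Choose a linear surjection $\pi:\mathbb R^n\to\mathbb R^d$ with kernel $f(W)$, and put $\varphi:=\pi\circ f|_E$. In suitable linear coordinates, $f(z+w)=(\varphi(z),w+\psi(z))$ with a continuous $\psi$. Hence $f^{-1}(y)$ and $\varphi^{-1}(\pi y)$ have the same cardinality. Moreover, $f$ is a local homeomorphism at $z+w$ if and only if $\varphi$ is one at $z$.

**Lemma 2.** *If $\pi A$ is not injective, then $m=1$.*

*Proof.* There are $q\ne0$ and $w\in W$ with $Aq+f(w)=0$. By Proposition 1(i), $\varphi$ is injective near $0$. By homogeneity it is injective on $E$. ∎

## 4 Components of linear sections

In this section (C1) and (C2) hold and $\pi A$ is injective. Thus $L:=\operatorname{rge}\pi A$ has dimension $l\le d$. Polars and normal cones are taken in $E$.

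Each $z\in E$ has a unique decomposition $z=x+y$ with $x\in K_0$, $y\in K_0^\circ$ and $x\perp y$. In terms of it,

$$\varphi(z)=B_1x+B_2y$$

with linear maps $B_1,B_2$. The map $\varphi$ is proper, $\varphi^{-1}(0)=\{0\}$, and $\varphi$ is a local homeomorphism at each point of

$$Z:=\varphi^{-1}(L\setminus\{0\}).$$

So $\varphi:Z\to L\setminus\{0\}$ is a surjective finite covering, and $m$ is the maximal cardinality of its fibers. Let $\mu$ denote the number of components of $Z$. If $l\ge3$, then $L\setminus\{0\}$ is simply connected, and therefore $m=\mu$.

### 4.1 Hyperplane sections

The following result holds for an arbitrary cone $K_0$.

**Proposition 2.** *If $l\ge2$ and $d=l+1$, then $\mu\le2$.*

*Proof.* Let $e\neq0$ be orthogonal to $L$, and write

$$\gamma(z):=\langle e,\varphi(z)\rangle=\langle a,x\rangle+\langle b,y\rangle .$$

Call the components of $\{\gamma\ne0\}$ *domains*; each is positive or negative. The set $Z\cap\mathbb S$ consists of $\mu$ disjoint topological $(d-2)$-spheres in a $(d-1)$-sphere. By Alexander duality there are exactly $\mu+1$ domains.

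Consider the convex, possibly empty, sets

$$X^\pm:=\{x\in K_0\mid\pm\langle a,x\rangle>0\},\qquad Y^\pm:=\{y\in K_0^\circ\mid\pm\langle b,y\rangle>0\}.$$

If $\gamma(x+y)>0$, then $x\in X^+$ or $y\in Y^+$. Since $\gamma$ is linear on the cone spanned by $x$ and $y$, the segment from $x+y$ to $x$, respectively to $y$, stays in $\{\gamma>0\}$. So each positive domain contains $X^+$ or $Y^+$ as a nonempty subset. Likewise for negative domains. Hence $\mu+1\le4$.

Suppose that $\mu=3$. Then $X^+,X^-,Y^+,Y^-$ are nonempty and lie in four distinct domains. Each point of $Z$ has a neighborhood which $\varphi$ maps homeomorphically onto a ball centered in $L$. It therefore borders exactly one positive and one negative domain, and this pair is constant on each component of $Z$. We show that all four possible pairs occur, which contradicts $\mu=3$.

A segment from $X^+$ to $X^-$ avoids $0$, because $K_0$ is pointed. It crosses $Z$ at a point bordering the domains of $X^+$ and $X^-$. The same argument applies to $Y^+$ and $Y^-$, because $K_0^\circ$ is pointed.

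Since $Y^+$ and $Y^-$ are nonempty, neither $b$ nor $-b$ belongs to $K_0$. Choose $b'\in\{b,-b\}$ with $\langle a,b'\rangle\ge0$, and take $x_0\in X^+\cap\operatorname{int}K_0$. The ray $x_0+\mathbb R_+b'$ leaves $K_0$ at some point $x\in X^+$. Let $0\ne y\in N_{K_0}(x)$. Then $\langle y,x-x_0\rangle>0$, and so $\langle b,y\rangle\neq0$.

The function $\gamma$ is affine on the segment $[x,y]$, which avoids $0$. If $y\in Y^+$, this segment would join $X^+$ to $Y^+$ within one domain. Thus $y\in Y^-$, and the segment crosses $Z$ at a point bordering the domains of $X^+$ and $Y^-$. Replacing $e$ by $-e$, we obtain the pair belonging to $Y^+$ and $X^-$. ∎

### 4.2 Polyhedral cones

**Proposition 3.** *Let $K_0$ be polyhedral with $\nu$ faces, including $\{0\}$ and $K_0$. Then*

$$m\le\nu-1\quad(l=1),\qquad m\le\max\{1,\nu/2-2\}\quad(l=2),\qquad m\le\nu/2^l\quad(l\ge3).$$

*Proof.* We use Robinson's normal manifold [R92]. Its *cells* $\sigma_F:=F+(K_0^\circ\cap F^\perp)$, where $F$ runs through the faces of $K_0$, are $\nu$ pointed $d$-dimensional cones. They form a fan covering $E$, and $\varphi$ is linear on each of them. Two cells share a facet exactly when one of the two faces is a facet of the other.

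For $z=x+y$, the faces $F$ with $z\in\sigma_F$ form the interval $I(z)=[F_1,F_2]$ of the face lattice. Here $F_1$ is the smallest face containing $x$, and $F_2=K_0\cap[y]^\perp$. The smallest cone $\tau(z)$ of the fan containing $z$ has codimension $j=\dim F_2-\dim F_1$. Being the face lattice of a pointed $j$-dimensional cone, $I(z)$ has at least $2^j$ elements.

If a cell $\sigma$ meets $Z$, the corresponding linear piece $\varphi_\sigma$ is invertible. Put $\Lambda_\sigma:=\varphi_\sigma^{-1}(L)$. The set $\sigma\cap Z=(\sigma\cap\Lambda_\sigma)\setminus\{0\}$ is convex, so each cell meets at most one component of $Z$.

Let $l=1$. Each cell contains at most one ray of $Z$, and each of the two half-lines of $L$ is covered at least once. Hence $m\le\nu-1$.

Let $l\ge2$. By properness, $\varphi$ is a covering over an open conic neighborhood of $L\setminus\{0\}$. So $L$ may be perturbed slightly without changing $m$. We choose it such that, for each cone $\tau$ of the fan, $L$ and $\operatorname{span}\varphi(\tau)$ either meet only in $0$ or span $\mathbb R^d$. Then $\Lambda_\sigma+\operatorname{span}\tau(z)=E$ for all $z\in\sigma\cap Z$. This has two consequences:

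- $\Lambda_\sigma$ meets $\operatorname{int}\sigma$, so the cone $\sigma\cap\Lambda_\sigma$ has dimension $l$;
- $z$ spans an extreme ray of this cone if and only if $\tau(z)$ has codimension $l-1$.

*The case $l\ge3$.* We show that each component $Z'$ of $Z$ meets at least $2^l$ cells; compare the vertex bound for cubical polytopes in [BB90]. Take $z\in Z'$ with $\tau(z)$ of codimension $l-1$. Then $\#I(z)\ge2^{l-1}$.

For $F\in I(z)$, choose a vector $z'\in Z'$ spanning an extreme ray of $\sigma_F\cap\Lambda_{\sigma_F}$ different from the ray of $z$. Then $z\notin\tau(z')$, so some facet of $\sigma_F$ contains $z'$ but not $z$. The other cell $\sigma_{F'}$ with this facet meets $Z'$, and $F'\notin I(z)$.

The map $F\mapsto F'$ is injective. Indeed, a face adjacent in the lattice to two distinct elements of $I(z)$ is their join, or is their meet, or lies between them. In each case it belongs to $I(z)$. Thus $Z'$ meets at least $2\,\#I(z)\ge2^l$ cells, and $m=\mu\le\nu/2^l$.

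*The case $l=2$.* Each component of $Z$ is a closed chain of planar sectors lying in distinct cells, and consecutive cells share a facet. The length of the chain is even, because $\dim F$ changes by one at each step. Each sector is mapped onto a sector of angle less than $180^\circ$. So a component with $w$ sheets meets at least $2w+2$ cells, and $Z$ meets at least $2m+2\mu$ cells.

By Euler's relation, $\nu$ is even. Hence $m\le\nu/2-2$, unless $Z$ is connected and meets every cell. In this remaining case, local injectivity along $Z$ shows that all $\det\varphi_\sigma$ have the same sign. By Section 3.2 the same holds for the pieces of $f$, and Theorem 2(ii) gives $m=1$. ∎

### 4.3 Lorentz cones

**Proposition 4.** *If $K_0$ is linearly isomorphic to a Lorentz cone and $l\ge3$, then $m\le d-l+1$.*

*Proof.* For $d=l$ the set $Z=E\setminus\{0\}$ is connected, so let $c:=d-l\ge1$. A substitution $(x,y)\mapsto(Tx,T^{-T}y)$ preserves the form of $\varphi$. We may thus assume that

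$$K_0=\{x\mid x_1\ge0,\ \langle x,Jx\rangle\ge0\},\qquad J=\operatorname{diag}(1,-1,\dots,-1).$$

The function $\theta(z):=\|y\|/(\|x\|+\|y\|)$ is continuous on $E\setminus\{0\}$. Its level set at $\theta$ consists of the points $(1-\theta)\xi-\theta J\xi$, where $\xi$ runs through $\operatorname{bd}K_0\setminus\{0\}$ if $0<\theta<1$ and through $K_0\setminus\{0\}$ if $\theta\in\{0,1\}$.

Let $\Pi$ be a $c\times d$ matrix with kernel $L$, and put $T_\theta:=\Pi((1-\theta)B_1-\theta B_2J)$. Such a point lies in $Z$ exactly when $\xi\in\ker T_\theta$. Since $\dim\ker T_\theta\ge3$, the set $K_0\cap\ker T_\theta$ is $\{0\}$, a ray, or a Lorentz cone of dimension at least three. So the fibers of $\theta$ on the compact set $Z\cap\mathbb S$ are connected. It follows that $\mu$ is the number of components of the closed set

$$I:=\{\theta\in[0,1]\mid K_0\cap\ker T_\theta\ne\{0\}\}.$$

By separation, $\theta\notin I$ if and only if $\operatorname{rge}T_\theta^T$ meets $\operatorname{int}K_0$. This means that the $c\times c$ matrix $\Delta(\theta):=T_\theta JT_\theta^T$ has a positive eigenvalue. It never has more than one.

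Let $j$ be the maximal rank of $\Delta$ on $[0,1]$, and let $\chi(\theta)$ be the $j$-th elementary symmetric function of the eigenvalues of $-\Delta(\theta)$. Then $\chi$ is a nonzero polynomial of degree at most $2c$, with $\chi\ge0$ on $I$ and $\chi\le0$ on $[0,1]\setminus I$. Both endpoints of each of the $\mu-1$ gaps between the components of $I$ are therefore roots of $\chi$. An endpoint shared by two gaps is a multiple root. Hence $2(\mu-1)\le2c$. ∎

## 5 Main results

**Theorem 3.** *Assume (A1), (A2), (C1) and (C2).*

(i) *The multiplicity $m$ is finite. If $l\ge2$, there are exactly $m$ solutions near $\bar x$ for every $p\ne\bar p$ near $\bar p$. If $l\ne2$, a localization of $S$ is the union of $m$ Lipschitz functions.*

(ii) *If $d\le l$ or $\nabla_pH(\bar p,\bar x)$ is not injective, then $S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$.*

(iii) *If $d=l+1$, then $m\le3$ for $l=1$ and $m\le2$ for $l\ge3$. Both bounds are attained.*

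(iv) *For every pair $(l,d)$ with $d\ge l+2$, and for $(l,d)=(2,3)$, the multiplicity can be arbitrarily large, even for stationary points of quadratic programs over polyhedral cones. For $(l,d)=(2,3)$ it can happen that $S$ has no continuous selection on any neighborhood of $\bar p$.*

*Proof.* Statement (i) follows from Proposition 1. For (ii) and (iii) we may assume, by Lemma 2, that $\pi A$ is injective. Then $A$ is injective and $l\le d$.

Let $d=l$. If $l\ge3$, then $Z=E\setminus\{0\}$ is connected and $m=1$. If $l\le2$, then $K_0$ is polyhedral with $2^l$ faces, and Proposition 3 gives $m=1$. Now (ii) follows from Proposition 1(iii).

Let $d=l+1$. For $l=1$ we apply Proposition 3 with $\nu=4$, and for $l\ge3$ we apply Proposition 2. The remaining assertions are proved in Examples 1–3 below. ∎

Since $d\le n$, the bounds in (iii) hold whenever $\operatorname{rank}\nabla_pH(\bar p,\bar x)=n-1$. So, for $l\ge3$, the loss of one unit of rank creates at most one additional solution.

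**Theorem 4.** *Assume (A1), (A2), (C1) and (C2), and let $m>1$.*

(i) *If $K$ is polyhedral with $\nu$ faces, then*
$$m\le\nu-1\ \ (l=1),\qquad m\le\nu/2-2\ \ (l=2),\qquad m\le\nu/2^l\ \ (l\ge3).$$
*The first and third bounds are attained by orthants of every dimension $d>l$. The second is attained for every even $\nu\ge8$.*

(ii) *If $K_0$ is linearly isomorphic to a Lorentz cone and $l\ge3$, then $m\le d-l+1$. This bound is attained for all $d>l\ge3$.*

*Proof.* By Lemma 2, $\pi A$ is injective. The bounds follow from Propositions 3 and 4, and their sharpness from Examples 1, 2 and 4. ∎

**Corollary 1.** *Let $\Gamma$ be given by NLP constraints satisfying LICQ at $\bar x$, of which $d$ are active inequalities with zero multiplier. If (C1) and (C2) hold and $l\ge3$, then a localization of $S$ is a union of at most $\max\{1,2^{d-l}\}$ Lipschitz functions.*

## 6 Examples

In all examples $H$ is linear, $(\bar p,\bar x)=(0,0)$, and $\Gamma=K$ is a pointed polyhedral or Lorentz cone with nonempty interior. So (A1) and (A2) hold, and $d=n$.

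Since $\operatorname{gph}M$ is a cone, (C1) means that $S(p)\ne\emptyset$ for all $p$. Moreover, the directional coderivative in (C2) equals $D^*M(q,u,0)$. Hence (C2) holds if every nonzero $(p,x)\in\operatorname{gph}S$ is *strongly regular*, that is, if $M(p,\cdot)^{-1}$ has a single-valued Lipschitzian localization around $(0,x)$.

**Example 1 (orthants).** Let $\Gamma=\mathbb R^d_+$.

(a) Let $l=1$ and $H_i(p,x)=2\sum_jx_j-x_i-p$. For $p\le0$ the only solution is $x=0$. For $p>0$, each nonempty index set $I$ is the support of exactly one solution, given by $x_i=p/(2\#I-1)$ for $i\in I$. For $p\neq0$ all solutions are strictly complementary. All principal submatrices of $\nabla_xH$ are nonsingular, so these solutions are strongly regular. Thus $m=2^d-1$.

(b) Let $l\le d$ and
$$H_i=x_i-p_i\quad(i\le l),\qquad H_j=-x_j+\sum_{i\le l}(2x_i-p_i)\quad(j>l).$$
The solutions are given by $x_i=\max\{p_i,0\}$ and $x_j\in\{0,\|p\|_1\}$. For $p\ne0$ they are strongly regular, because the system is triangular and both values of each $x_j$ are strictly complementary. Thus $m=2^{d-l}$. △

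**Example 2 (two parameters).** Let $k\ge3$ and $a:=\cos(180^\circ/k)$. Let $Q\subset\mathbb R^2$ be a regular $k$-gon inscribed in the unit circle. Consider the stationary points of

$$\tfrac12\big(at^2-\|y\|^2\big)-\langle p,y\rangle\qquad\text{on}\qquad\Gamma=\{(t,y)\mid t\ge0,\ y\in tQ\}.$$

The pairs $(c,u)$, where $c\in\operatorname{bd}Q$ and $u$ is an outer normal at $c$ with $\langle u,c\rangle=1$, form a closed polygon with $2k$ sides. We parameterize it counterclockwise by $\theta$. The normals to $\Gamma$ at $t(1,c)$, $t>0$, are the vectors $s(-1,u)$ with $s\ge0$. The first stationarity equation excludes interior points, and it excludes $(t,y)=0$ unless $p=0$. The nonzero solutions are thus described by

$$s=at>0,\qquad p=t\,w(\theta),\qquad w(\theta):=au(\theta)-c(\theta).$$

On a side where $c$ is constant, choose coordinates with $c=(1,0)$. Then $w$ moves upwards along the line $w_1=a-1<0$. On a side where $u$ is constant, choose coordinates with $u=(1/a,0)$. Then $w$ moves downwards along the line $w_1=1-a>0$. In both cases $w$ turns clockwise by less than half a revolution.

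By symmetry, two consecutive sides rotate $w$ by $1/k$ of a revolution counterclockwise, modulo full revolutions. So together they account for $1-1/k$ revolutions clockwise, and $w$ winds $k-1$ times around the origin. Each $p\ne0$ therefore has exactly $k-1$ solutions, and $S(0)=\{0\}$.

To verify strong regularity, use $(t,s,\theta)$ as local coordinates on $\operatorname{gph}N_\Gamma$. We must invert the map $(t,s,\theta)\mapsto(at-s,\ su-tc)$. At $s=at$ its Jacobian determinant is $t\det(w,w')<0$. At a corner, the two one-sided Jacobians differ only in the last column, so all their convex combinations are nonsingular. Clarke's inverse function theorem [C76] applies.

Thus $m=k-1$, while $\nu=2k+2$. Over each circle $\|p\|=\rho$, the solutions form a single closed curve which covers the circle $k-1\ge2$ times. Hence no continuous selection exists.

For $k=3$, in the basis of extreme rays, we obtain a linear complementarity problem whose matrix is a multiple of the one with $-1$ on the diagonal and $2$ elsewhere. This matrix is known from Murty's work on the number of solutions of complementarity problems [M72]. △

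**Example 3 ($d=l+2$).** Let $k\ge3$, $w^j:=(j,1/j)$ and $Q:=\operatorname{conv}\{w^1,\dots,w^k\}$. Consider the stationary points of

$$\tfrac12\|y\|^2+\xi_1\xi_2-\langle p,y\rangle\qquad\text{on}\qquad\Gamma=\Big\{(y,\xi)\in\mathbb R^l\times\mathbb R^2\ \Big|\ \|y\|_1\le\min_{w\in Q}\langle w,\xi\rangle\Big\}.$$

Let $R$ exchange the two coordinates of $\mathbb R^2$. Stationarity means that, with a multiplier $s\ge0$ of the constraint,

$$p-y\in s\,\partial\|y\|_1,\qquad \xi=sRw,\qquad w\in\operatorname*{argmin}_{Q}\langle\cdot,\xi\rangle .$$

The case $s=0$ gives only $(p,y,\xi)=0$. For $s>0$ the conditions become

$$0\in Rw+N_Q(w),\qquad \sum_i\max\{|p_i|-s,0\}=s\langle w,Rw\rangle.\tag{5}$$

The inclusion describes the stationary points of $w_1w_2$ on $Q$. The gradient $Rw$ has positive entries, so they lie on the edges $[w^j,w^{j+1}]$. On each such edge the function is strictly concave, with the value $1$ at both ends. Moreover, $\langle w^i-w^j,Rw^j\rangle>0$ for $i\ne j$. The stationary points are therefore the $k$ vertices and the $k-1$ midpoints of these edges. All of them are strictly complementary with nonsingular reduced Hessian, hence strongly regular.

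For each of these points, the equation in (5) has exactly one root $s>0$ if $p\ne0$, and none if $p=0$. The root determines $(y,\xi)$, with $y\ne0$. This gives $2k-1$ solutions for each $p\neq0$.

Now perturb the two blocks of the GE by small right-hand sides $r'$ and $r''$. Near a given solution, $s=\|p+r'-y\|_\infty$ and $w=(R\xi-r'')/s$ stay close to their unperturbed values. By strong regularity of the inclusion in (5), $w$ is a Lipschitz function of $r''/s$. The equation in (5) becomes

$$s\,\chi(r''/s)-\sum_i\max\{|p_i+r_i'|-s,0\}=0,$$

where $\chi$ is Lipschitz and $\chi(0)=\langle w,Rw\rangle>0$. For small $r''$ the left-hand side increases in $s$ with slope at least $\chi(0)/2$. So $s$, and with it $(y,\xi)$, is a locally unique Lipschitz function of $(r',r'')$. Thus (C2) holds and $m=2k-1$.

Adding a variable $x_0\ge0$ and the term $\frac12x_0^2$ to the objective raises $d$ by one and leaves $m$ unchanged. This covers all $d\ge l+2$. △

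**Example 4 (Lorentz cones).** Let $d>l\ge3$ and $c:=d-l$. Let $\Gamma$ be the Lorentz cone in $\mathbb R^d$, with $J$ as in Section 4.3. Write $x=(\xi,y)$ with $\xi\in\mathbb R^{c+1}$, and $p=(p_1,p')$. Let $J_0$ be the restriction of $J$ to $\mathbb R^{c+1}$.

Choose a basis $v_0,\dots,v_c$ of $\mathbb R^{c+1}$ in the interior of its Lorentz cone, and numbers $0<r_0<\dots<r_c$. Define $R$ by $Rv_i=r_iv_i$, put $v:=\sum_iv_i$, and let

$$H(p,x):=\big(J_0(R\xi-p_1v),\ y-p'\big).$$

The matrix $B=\nabla_xH$ is nonsingular. So a solution is strongly regular if $x$ or $H(p,x)$ lies in $\operatorname{int}\Gamma$.

Next let $x\in\operatorname{bd}\Gamma\setminus\{0\}$ be a solution. Then $H(p,x)=sJx$ with $s\ge0$, that is,

$$(R-sI)\xi=p_1v,\qquad(1+s)y=p'.$$

If $s$ is not an eigenvalue of $R$, then $p_1\ne0$. Using $\|y\|^2=\langle J_0\xi,\xi\rangle$, we find

$$\langle Jx,(B-sJ)^{-1}Jx\rangle=\frac{p_1}{1+s}\big\langle J_0\xi,\ (R+I)(R-sI)^{-2}v\big\rangle .$$

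The last inner product is positive, since its second argument is a positive combination of the $v_i$. So the expression is nonzero. For $s=0$ it is positive, because then $p_1>0$. This is Robinson's condition for strong regularity [R80, Theorem 3.1].

If $s=r_i$, then $p_1=0$ and $\xi$ is a positive multiple of $v_i$. The system $(B-sJ)u=\alpha Jx$, $\langle Jx,u\rangle=0$ first gives $\alpha=0$ and $u\in\mathbb R(v_i,0)$, and then $u=0$. So Robinson's condition holds again.

Finally, let $x=0$ and $\eta:=H(p,0)\in\operatorname{bd}\Gamma\setminus\{0\}$. We exchange the roles of $x$ and $H(p,x)$, which replaces $B$ by $B^{-1}$. The condition now reads $\langle J\eta,BJ\eta\rangle>0$. It holds because $\langle J\eta,BJ\eta\rangle=p_1^2\langle v,J_0Rv\rangle+\|p'\|^2$.

Thus (C2) holds. The above equations also give $S(0)=\{0\}$, so $S$ is locally bounded and $\#S(p)$ is constant on $\mathbb R^l\setminus\{0\}$. For $p_1=0$ and $p'\ne0$ there is exactly one solution for each $s=r_i$, and there are no others. Hence (C1) holds and $m=c+1$. △

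## 7 Conclusion

For nondegenerate $C^2$-cone reducible constraints, we have found the largest number of solutions compatible with the criterion (C1), (C2) for every pair $(l,d)$. The criterion can hold for a locally multi-valued solution map only if $d>l$. Two parameters are exceptional, because only then can the solutions be permuted along a loop around the reference parameter.

For particular cones some cases remain open. For orthants with $l=2$ and $d\ge3$, our results only place the maximal multiplicity between $2^{d-2}$ and $2^{d-1}-2$. We have not determined it for general Lorentz cones with $l\le2$, or for Löwner cones.

## References

[BB90] G. Blind, R. Blind: Convex polytopes without triangular faces. Israel J. Math. 71 (1990), 129–134.

[BGO20] M. Benko, H. Gfrerer, J. V. Outrata: Stability analysis for parameterized variational systems with implicit constraints. Set-Valued Var. Anal. 28 (2020), 167–193.

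[BS00] J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, 2000.

[C76] F. H. Clarke: On the inverse function theorem. Pacific J. Math. 64 (1976), 97–102.

[DR96] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6 (1996), 1087–1105.

[GO] H. Gfrerer, J. V. Outrata: On the Aubin property of solution maps to parameterized variational systems. Lecture slides.

[GO16] H. Gfrerer, J. V. Outrata: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. 26 (2016), 2160–2189.

[GO17] H. Gfrerer, J. V. Outrata: On the Aubin property of a class of parameterized variational systems. Math. Methods Oper. Res. 86 (2017), 443–467.

[J68] F. John: On quasi-isometric mappings, I. Comm. Pure Appl. Math. 21 (1968), 77–110.

[M72] K. G. Murty: On the number of solutions to the complementarity problem and spanning properties of complementary cones. Linear Algebra Appl. 5 (1972), 65–108.

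[MS25] J. Ma, D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194, version of August 2026.

[OM26] W. Ouyang, A. Milzarek: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.

[R80] S. M. Robinson: Strongly regular generalized equations. Math. Oper. Res. 5 (1980), 43–62.

[R92] S. M. Robinson: Normal maps induced by linear transformations. Math. Oper. Res. 17 (1992), 691–714.

[RW98] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer, 1998.

[Z71] E. H. Zarantonello: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 237–424.
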